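# Moments Are the Only Exactly Solvable Statistics in Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rowland et al. (2019) showed that the only expectations of the discounted return that belong to a finite Bellman closed set are combinations of moments. We show that the restriction to moments does not depend on the use of Bellman updates. Call a statistic *exactly solvable* if its value is determined from the transition probabilities by finite systems of equations. These may be nonlinear, involve any differentially algebraic functions and any number of auxiliary unknowns, and depend arbitrarily on the state space and rewards. For continuous $h$, we prove that $\mathbb E[h(Z)]$ is exactly solvable if and only if $h$ is a polynomial. Otherwise, on a chain with three states, its dependence on one transition probability satisfies no algebraic differential equation. We extend this to Borel $h$, and to quantiles, expectiles and other M-estimators. Finally, we show that every continuous exactly solvable statistic is, near a generic density, a function of finitely many moments.

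## 1 Introduction

Distributional reinforcement learning (DRL) is concerned with properties of the random return beyond its mean (Bellemare et al., 2023). Some of these are as accessible as the mean itself: each moment solves a finite linear system (Sobel, 1982). Rowland et al. (2019, Theorem 4.3) proved a converse. If finitely many statistics of the form $\mathbb E[h(Z)]$ are *Bellman closed*, so that an MDP-independent rule computes their values at a state from the reward and their values at its successors, then they span the same space as an initial segment of the moments.

Later work has kept closedness as its starting point. Marthe et al. (2023) treat undiscounted finite-horizon problems, where exponential polynomials also appear. Cho et al. (2025) extend the characterisation to nonlinear statistics that are both closed and unbiasedly estimable. The endpoints of the support are also closed (Cho et al., 2025; Bringas Miranda et al., 2026), and the latter paper builds projection-free algorithms from moments.

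Closedness, however, describes only one kind of method. An algorithm could choose its auxiliary quantities after seeing the rewards, augment the state space, or solve a global nonlinear problem. A statistic could also have a formula in terms of special functions. The results above exclude none of these possibilities, which leads to three questions:

(i) How can exact evaluation be formalised without prescribing a Bellman update?

(ii) Does this freedom make any further expectations accessible?

(iii) What can be said about statistics that are not expectations?

We answer (i) in Section 3 with the notion of *exact solvability*. In Section 4.1 we answer (ii) negatively, up to modifications of $h$ on a meagre set, and recover the theorem of Rowland et al. as a corollary. Sections 4.2 and 4.3 address (iii), first for M-estimators and then for arbitrary continuous statistics. Proofs are given in the appendices.

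## 2 Background

Fix $\gamma\in(0,1)$. A policy in a finite MDP induces a Markov reward process, with finite state space $\mathcal X$, transition matrix $P$ and reward distributions $\mathcal R(x)$. We work with these processes directly. Unless stated otherwise, rewards are bounded. We write $\eta_P(x)$ for the distribution of the return $\sum_{t\ge0}\gamma^tR_t$ from state $x$.

### 2.1 Statistics and Bellman closedness

A *statistic* is a real function on the distributions with bounded support. For Borel $h:\mathbb R\to\mathbb R$, let $s_h(\mu)=\mathbb E_{Z\sim\mu}[h(Z)]$. This is defined and finite for all such $\mu$ exactly when $h$ is locally bounded, which we assume throughout.

Let $f_r(z)=r+\gamma z$. The only property of a Bellman closed set $s_{1:K}$ that we use comes from a deterministic transition with reward $r$:
$$s_{1:K}(\mu)=s_{1:K}(\nu)\ \Longrightarrow\ s_{1:K}((f_r)_\#\mu)=s_{1:K}((f_r)_\#\nu).\tag{1}$$

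### 2.2 Differentially algebraic functions

A real-analytic function on a connected open subset of $\mathbb R^n$ is *differentially algebraic* (DA) if it and all its partial derivatives generate a field of finite transcendence degree over $\mathbb R$. Examples include algebraic, exponential, logarithmic, trigonometric, error, Bessel and hypergeometric functions. Sums, products and quotients of DA functions are DA where defined.

For a polynomial $Q(Y_0,\dots,Y_m)$ and a function $v$ of one variable, write $Q[v]=Q(v,v',\dots,v^{(m)})$. When $Q\neq0$, we call $Q[v]=0$ an *algebraic differential equation*. The following fact is classical (Ritt & Gourin, 1927).

**Lemma 2.1.** An analytic function on an interval is DA if and only if it satisfies an algebraic differential equation. In that case it satisfies one with rational coefficients.

## 3 Exact evaluation without Bellman closedness

### 3.1 A three-state chain

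Consider a chain with parameters $p,q\in[0,1)$, $b,c\in\mathbb R$ and a distribution $\rho$.

| State | Reward | Transition |
|---|---|---|
| $x_0$ | drawn from $\rho$ | stay with probability $q$, otherwise move to $x_1$ |
| $x_1$ | $(1-\gamma)c$ | stay with probability $p$, otherwise move to $x_2$ |
| $x_2$ | $(1-\gamma)(c+b/\gamma)$ | absorbing |

The return from $x_1$ equals $c+b\gamma^t$ with probability $(1-p)p^t$, so
$$s_h(\eta(x_1))=(1-p)\sum_{t\ge0}h(c+b\gamma^t)\,p^t.\tag{2}$$
A term $(z-c)^k$ in $h$ contributes $(1-p)b^k/(1-\gamma^kp)$. A polynomial therefore gives a rational function of $p$, whereas a non-polynomial entire function gives infinitely many poles when $b\ne0$.

This suggests an obstruction, but does not establish one. An elementary function such as $\tan\log p$ also has poles along a geometric progression, and the functions $h$ used in DRL are rarely analytic. We first need a precise notion of exact evaluation.

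### 3.2 Exact solvability

**Definition 3.1 (Describable sets).** A subset of $\mathbb R^d$ is *describable* if it is a countable union of sets of the form
$$\{u:\text{ there is } y \text{ with } (u,y)\in U \text{ and } F_1(u,y)=\dots=F_k(u,y)=0\},$$
where $U\subseteq\mathbb R^{d+n}$ is an open box and the $F_i$ are DA on $U$. The box, the functions and the integers $n,k\ge0$ may vary from one set to the next.

Open sets and semialgebraic sets are describable. The class is closed under countable unions, finite intersections, projections and preimages under polynomial maps.

**Definition 3.2 (Exact solvability).** A statistic $s$ is *exactly solvable* if, for every finite $\mathcal X$, every $x\in\mathcal X$ and every choice of reward distributions, the graph of $P\mapsto s(\eta_P(x))$ is describable. It is *exactly solvable with finite rewards* if this holds whenever the reward distributions are finitely supported.

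No uniformity in $\mathcal X$, $\mathcal R$ or $\gamma$ is required, so any preprocessing of the rewards is free.

**Example 3.3 (Methods covered by the definition).**

(i) *Moments* are rational in $P$. Hence any function of finitely many moments with describable graph is exactly solvable.

(ii) *Fixed-point methods.* Suppose a method stores a finite vector, and that its update and read-out have describable graphs as functions of this vector and $P$. The vector's dimension and meaning may depend on $\mathcal X$ and $\mathcal R$. If fixed points exist and all yield the correct value, the statistic is exactly solvable.

(iii) *Terminating programs.* Consider a program over the reals in the sense of Blum et al. (1989), with comparisons, arbitrary real constants and any primitives with describable graphs. If it halts with the correct value for every $P$, the statistic is exactly solvable. Indeed, there are countably many computation paths, and each is described by introducing one unknown per operation.

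The next lemma connects this definition to differential equations. Its proof adapts a desingularisation argument familiar from Wilkie (1996).

**Lemma 3.4.** Let $v$ be a real function on an open interval.

(i) If $v$ is analytic, $A\subseteq\mathbb R^2$ is describable, and uncountably many points of the graph of $v$ lie in $A\setminus\operatorname{int}A$, then $v$ is DA.

(ii) If $v$ is continuous and its graph is describable, then $v$ is analytic on some open subinterval.

## 4 Analysing exact solvability

### 4.1 Expectations

A function is *essentially polynomial* on an interval if it agrees there with a polynomial outside a meagre set. If it is left- or right-continuous at each point, this just means that it is a polynomial. Our main result is the following.

**Theorem 4.1.** Let $h$ be Borel, locally bounded and not essentially polynomial on $\mathbb R$. Then there are $b,c\in\mathbb R$, $q\in[0,1)$ and a uniform distribution $\rho$ on at most $\lceil1/\gamma\rceil$ points such that, in the three-state chain, the analytic function
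$$v(p)=s_h(\eta(x_0)),\qquad 0<p<1,$$
satisfies no algebraic differential equation on any subinterval. Consequently, $s_h$ is not exactly solvable, even with finite rewards.

In particular, for continuous $h$, the statistic $s_h$ is exactly solvable if and only if $h$ is a polynomial.

By Lemma 3.4(i), a program of the kind in Example 3.3 can then return $v(p)$ for at most countably many $p$, even if it was designed for this one chain.

If $s_h$ belongs to a finite Bellman closed set of expectations, then $v$ is rational. Theorem 4.1 needs only that $v$ satisfy some algebraic differential equation, which may vary arbitrarily with the other parameters. The earlier characterisation therefore follows.

**Corollary 4.2** (Rowland et al., 2019)**.** If $s_{h_1},\dots,s_{h_K}$ are Bellman closed, then $1,h_1,\dots,h_K$ span the polynomials of degree at most $L$, for some $L\le K$.

The proof of Theorem 4.1 has three stages. First, a differential equation in $p$ imposes a functional equation on $h$, which forces analyticity on a dense open set, up to a meagre set. This stage uses techniques from the regularity theory of functional equations (Ritt, 1927; Járai, 2005). Second, we expand in $b$ and show that only finitely many poles $p=\gamma^{-k}$ can occur. The linearisation used here follows Ostrowski (1920), and pole counting is a familiar test for linear equations (Guttmann & Enting, 1996). Third, the loop at $x_0$ copies any remaining singularity of $h$ to a dense subset of an interval, contradicting the first two stages.

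For particular $h$, series such as (2) can also be studied by difference Galois theory (Hardouin & Singer, 2008). Here $h$ is not assumed to satisfy any equation.

For analytic $h$, or in the presence of Gaussian noise, the obstruction occurs for almost every choice of rewards.

**Proposition 4.3.** Fix $c\in\mathbb R$. In each case below, the stated function of $p$ fails to be DA for all but countably many $b$.

(i) The function $s_h(\eta(x_1))$, where $h$ is analytic on $\mathbb R$ and not a polynomial.

(ii) The function $s_h(\eta(x_0))$ with $q=0$ and $\rho=\mathcal N(0,1)$, where $|h(z)|\le Ce^{C|z|}$ and $h$ is not almost everywhere equal to a polynomial.

For instance, the recursion of Chung & Sobel (1987) for discounted exponential utility involves infinitely many risk parameters. Part (i) shows that no finite system in the sense of Definition 3.1 can replace it.

### 4.2 Quantiles, expectiles and other M-estimators

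Many nonlinear statistics are located by the sign of an expectation, such as the gradient of a convex loss. This is enough to transfer Theorem 4.1 to them.

**Theorem 4.4.** Let $h$ be Borel and locally bounded, take both signs, and not be essentially polynomial. Suppose that, for some $\theta\in\mathbb R$, a statistic $s$ satisfies
$$s_h(\mu)>0\Rightarrow s(\mu)>\theta,\qquad s_h(\mu)<0\Rightarrow s(\mu)\le\theta.$$
Then $s$ is not exactly solvable, even with finite rewards.

**Corollary 4.5.** None of the following is exactly solvable with finite rewards: the categorical statistics of Rowland et al. (2019, Lemma 3.2); quantiles, Huber quantiles and conditional value-at-risk at any level in $(0,1)$; and expectiles at any level in $(0,1)\setminus\{1/2\}$.

### 4.3 General statistics

We now drop all assumptions on the form of the statistic. Fix $\alpha<\beta$, and let $\mathcal D$ be the set of continuous, strictly positive probability densities on $[\alpha,\beta]$, with the supremum norm. We identify densities with distributions.

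**Theorem 4.6.** Let $s$ be exactly solvable, and suppose its restriction to $\mathcal D$ is continuous in total variation. Then each density in a dense open subset of $\mathcal D$ has a neighbourhood on which $s$ is a function of finitely many moments. If $s$ is analytic on $\mathcal D$, then it is a function of finitely many moments on all of $\mathcal D$.

Fixing the support is natural, since its endpoints are exactly solvable. The last assertion covers every statistic $\mathbb E[h(Z_1,\dots,Z_k)]$ with independent $Z_i\sim\mu$ and locally bounded Borel kernel. This is the form of statistic considered by Cho et al. (2025), now without a closedness assumption. Taking $k=1$ shows that if $s_h$ is exactly solvable, then $h$ also agrees with a polynomial Lebesgue almost everywhere.

## 5 Conclusion

The special role of moments persists when Bellman updates are replaced by arbitrary finite systems of differentially algebraic equations, tailored to the problem. For expectations, three states and finitely many reward values suffice to show this.

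Our results concern exact evaluation as the transition probabilities vary. They place no limit on approximation, and they do not address Turing decidability for rational instances, as studied for target values of the return by Boker et al. (2015) and Bertrand et al. (2026). We also leave open which modifications of a polynomial on a meagre null set remain solvable, and what weaker conditions make Theorem 4.6 global.

# Appendices

## A Standard results

Besides the Baire category theorem and the identity theorem, we use the following facts.

**(F1) The Baire property** (Kechris, 1995, §8). A real Borel function on an interval has a continuous restriction to some comeagre set. A non-meagre Borel subset of $\mathbb R^n$ is comeagre in some ball. It follows that, for a nonzero linear form $\ell$ and an open ball $B\subseteq\mathbb R^2$, a Borel set $S\subseteq\ell(B)$ is meagre if and only if $\ell^{-1}(S)\cap B$ is meagre.

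**(F2) Whitney's inequality** (Whitney, 1957). A continuous function $g$ on a compact interval $J$ is uniformly within $C_N\sup\{|\Delta_\delta^Ng(x)|:x,x+N\delta\in J\}$ of a polynomial of degree less than $N$. Here $\Delta_\delta$ is the forward difference operator.

**(F3) Markov's inequality.** A polynomial $\pi$ of degree less than $N$ satisfies $\sup_J|\pi'|\le C_N|J|^{-1}\sup_J|\pi|$.

**(F4) Bernstein's theorem** (see Browder, 1961). Let $g$ be continuous on an open subset of $\mathbb R^n$. Suppose that, at every point and in each coordinate direction, its one-variable germ extends holomorphically to a disc of fixed radius, with a fixed bound. Then $g$ is jointly analytic.

## B Proofs

### B.1 Proofs of results from Sections 2 and 3

**Proof of Lemma 2.1.** If $v$ is DA, its derivatives are algebraically dependent, so it satisfies an equation. Conversely, choose an equation $Q[v]=0$ of least order $m$, and then of least degree in $Y_m$. By minimality, $(\partial Q/\partial Y_m)[v]\not\equiv0$. Differentiating the equation shows that the field generated over $\mathbb Q$ by $v,\dots,v^{(m)}$ and the coefficients of $Q$ is closed under differentiation. This field is finitely generated. Hence $v$ is DA, and its derivatives are algebraically dependent over $\mathbb Q$. ∎

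**Proof of Lemma 3.4.** We claim that, for describable $A\subseteq\mathbb R^2$, the set $A\setminus\operatorname{int}A$ is covered by countably many vertical lines and countably many graphs of DA functions on open intervals. In case (i), $v$ then agrees with one of these functions at uncountably many points, and the identity theorem applies. In case (ii), the graph of $v$ has empty interior, so Baire's theorem and continuity show that $v$ agrees with one of them on an interval.

It suffices to prove the claim for a single system. Let $V\subseteq U$ be its solution set, so that $A$ is the image of $V$ under $w\mapsto(w_1,w_2)$. Let $\mathcal O$ be the ring generated over $\mathbb Q$ by the coordinates, the $F_i$ and all their partial derivatives. It is countable and closed under differentiation, and it generates a field of finite transcendence degree over $\mathbb R$.

Take $a\in V$ whose image is not interior to $A$, and let $\mathcal I=\{g\in\mathcal O:g(a)=0\}$. Choose $g_1,\dots,g_k\in\mathcal I$ with independent differentials at $a$, with $k$ maximal. Choose a $k\times k$ minor $\Delta$ of their Jacobian with $\Delta(a)\ne0$, taking $\Delta=1$ if $k=0$. Then
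$$M=\{w\in U:g_1(w)=\dots=g_k(w)=0,\ \Delta(w)\neq0\}$$
is an analytic manifold, drawn from a countable list. Cramer's rule gives vector fields $D_j$ with coefficients in $\mathcal O$ that form a basis of each tangent space of $M$.

By maximality of $k$, we have $D_jg(a)=0$ for all $g\in\mathcal I$. That is, $D_j\mathcal I\subseteq\mathcal I$. All derivatives along $M$ of an element of $\mathcal I$ therefore vanish at $a$, so the element vanishes on the component $M_a$ of $M$ containing $a$. In particular, $M_a\subseteq V$.

If $D_jw_1(a)=0$ for every $j$, these functions lie in $\mathcal I$, so $w_1$ is constant on $M_a$. There are countably many components, and these account for the vertical lines.

Otherwise, $Dw_1(a)\ne0$ for some $D=D_j$. The map $(w_1,w_2)$ on $M_a$ is not a submersion at $a$, because the image of $a$ is not interior to $A$. Thus all the minors $D_iw_1D_jw_2-D_jw_1D_iw_2$ lie in $\mathcal I$, and vanish on $M_a$. By the constant rank theorem, $w_2=\varphi(w_1)$ on a connected neighbourhood $N_a$ of $a$ in $M$, where $\varphi$ is analytic and $Dw_1\neq0$. On $N_a$,
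$$\varphi^{(n)}(w_1)=\big((Dw_1)^{-1}D\big)^nw_2 .$$
The right-hand sides lie in the fraction field of the restrictions of $\mathcal O$ to $N_a$. Polynomial relations survive restriction, so this field has finite transcendence degree, and $\varphi$ is DA. Finally, $M$ is second countable, so countably many of the sets $N_a$ cover all the points $a$ associated with $M$ in this way. ∎

### B.2 Proofs of results from Section 4.1

We begin with three auxiliary lemmas. For a locally bounded function $g$, write
$$F_{c,b}(p)=\sum_{t\ge0}g(c+b\gamma^t)p^t,\qquad |p|<1.$$

**Lemma B.1.** Let $g$ be analytic near $c$. If $F_{c,b}$ satisfies the same algebraic differential equation for all small $b$, then $g$ is a polynomial near $c$.

*Proof.* Let $a_k$ be the Taylor coefficients of $g$ at $c$. Then
$$F:=F_{c,b}=\sum_{k\ge0}u_k(p)b^k,\qquad u_k(p)=\frac{a_k}{1-\gamma^kp}.$$
Regard $F$ as an element of $\mathbb R(p)[[b]]$, with derivatives taken in $p$. Choose a nonzero real polynomial $Q$ of least total degree with $Q[F]=0$. For each variable $Y_j$ occurring in $Q$, the series $A_j=(\partial Q/\partial Y_j)[F]$ is nonzero by minimality. Let $n$ be the least order in $b$ of these series, and write $[b^n]$ for the coefficient of $b^n$. Then
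$$\mathcal L=\sum_j\big([b^n]A_j\big)\,\partial_p^j$$
is a nonzero linear differential operator with rational coefficients.

For $k>n$, write $F=F_{<k}+T$, where $T=\sum_{i\ge k}u_ib^i$. Taylor's formula for $Q$ gives
$$Q[F_{<k}]=-\sum_jA_j\,\partial_p^jT+O(b^{2k}).$$
Comparing coefficients of $b^{k+n}$, we obtain
$$\mathcal Lu_k=-[b^{k+n}]\,Q[F_{<k}].$$
The right-hand side is a polynomial in $u_0,\dots,u_{k-1}$ and their derivatives, so it has no pole at $\gamma^{-k}$. For large $k$, the coefficients of $\mathcal L$ are regular at $\gamma^{-k}$, and its leading coefficient is nonzero there. The left-hand side then has a pole at $\gamma^{-k}$ unless $a_k=0$. ∎

**Lemma B.2.** Let $\ell_0,\dots,\ell_N$ be nonzero, pairwise non-proportional linear forms on $\mathbb R^2$, and let $g_i$ be continuous near $\ell_i(w^*)$. Suppose a polynomial $Q$ satisfies
$$Q\big(g_0(\ell_0w),\dots,g_N(\ell_Nw)\big)=0\tag{3}$$
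for $w$ near $w^*$, and that every $\partial_iQ$ is nonzero at the point corresponding to $w^*$. Then each $g_i$ is analytic near $\ell_i(w^*)$.

*Proof.* If $N=0$, then $g_0$ is locally constant, so assume $N\ge1$. Rescale so that each $\ell_i$ has norm one. For $j\ne i$, choose $e_{ij}\in\mathbb R^2$ with $\ell_i(e_{ij})=1$ and $\ell_j(e_{ij})=0$. Choose also $e$ with $\ell_j(e)\neq0$ for all $j$. Constants below are uniform for $w$ near $w^*$ and small $r>0$.

*Step 1: the $g_i$ are $C^1$.* Let $\omega=\omega(w,r)$ be the largest oscillation of the functions $g_i\circ\ell_i$ on the closed ball of radius $r$ about $w$. Expanding (3) gives, on this ball,
$$\Big|\sum_j\lambda_j\big(g_j(\ell_jw')-g_j(\ell_jw)\big)\Big|\le C\omega^2,$$
where the $\lambda_j$ depend only on $w$ and are bounded away from zero. Take differences in $w'$ with the $N$ steps $\delta e_{ij}$, $j\ne i$. This removes all terms except the $i$th. Hence, for a small fixed $\kappa>0$,
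$$|\Delta_\delta^Ng_i(x)|\le C\omega^2\quad\text{whenever }|x-\ell_iw|\le\kappa r,\ |\delta|\le2\kappa r.$$
By (F2), there is a polynomial $\pi$ of degree less than $N$ with
$$|g_i-\pi|\le C\,\omega(w,r)^2\quad\text{on }[\ell_iw-\kappa r,\ell_iw+\kappa r].\tag{4}$$
Its oscillation on this interval is at most $C\omega$, so $|\pi'|\le C\omega/r$ by (F3). Thus, for $\theta\le\kappa$,
$$\omega(w,\theta r)\le C_1\big(\theta+\omega(w,r)\big)\,\omega(w,r).$$
Fix $\theta$ with $2C_1\theta\le\theta^{3/4}$, and then $r_0$ with $\omega(w,r_0)\le\theta$ for all $w$ near $w^*$. Iterating gives $\omega(w,r)\le Cr^{3/4}$.

For $x$ near $\ell_iw^*$ and large $k$, (4) now gives polynomials $\pi_k$ within $C2^{-3k/2}$ of $g_i$ on $[x-2^{-k},x+2^{-k}]$. Apply (F3) to $\pi_{k+1}-\pi_k$ and sum. This shows that $\pi_k'(x)=a(x)+O(2^{-k/2})$ for some $a(x)$, and that $|\pi_k''|\le C2^{k/2}$ on the $k$th interval. Taking $2^{-k-1}<|\delta|\le2^{-k}$, we obtain
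$$g_i(x+\delta)-g_i(x)=a(x)\delta+O(|\delta|^{3/2}),$$
uniformly in $x$. The difference quotients converge uniformly, so $g_i$ is $C^1$.

*Step 2: the $g_i$ are $C^N$.* Suppose they are all $C^k$, with $k\ge1$. Differentiating (3) along $e$ gives $\sum_jA_j(w)g_j'(\ell_jw)=0$, where the $A_j$ are $C^k$ and nonvanishing. Use linear coordinates $(x,\tau)$ with $x=\ell_iw$. For $j\neq i$ we have $\ell_j=\alpha_jx+\beta_j\tau$ with $\beta_j\ne0$. If $\chi$ is a smooth bump of integral one, supported near the value of $\tau$ at $w^*$, then
$$g_i'(x)=-\sum_{j\ne i}\int\chi(\tau)\frac{A_j}{A_i}(x,\tau)\,g_j'(\alpha_jx+\beta_j\tau)\,d\tau.$$
After the substitution $u=\alpha_jx+\beta_j\tau$, the variable $x$ appears only in $C^k$ factors. So $g_i$ is $C^{k+1}$ on a smaller neighbourhood. Finitely many repetitions suffice.

*Step 3: the $g_i$ are analytic.* Differentiate (3) once along each $e_{ij}$, $j\ne i$. The only term containing an $N$th derivative is $\partial_iQ\cdot g_i^{(N)}(\ell_iw)$. Hence $g_i^{(N)}(\ell_iw)$ is a rational function of the quantities $g_j^{(n)}(\ell_jw)$ with $n<N$, and its denominator does not vanish. Along the line $w^*+\tau e$, these quantities therefore solve an analytic system of ordinary differential equations, and so are analytic in $\tau$. Since $\ell_i(e)\ne0$, the lemma follows. ∎

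**Lemma B.3.** Let $g$ be Borel and locally bounded on an open interval $I$. If $F_{c,b}$ is DA whenever $c,c+b\in I$, then every open subinterval of $I$ contains an open interval on which $g$ is essentially polynomial.

*Proof.* The hypothesis passes to subintervals, so it is enough to find one such interval in $I$.

*Step 1: a functional equation.* Let $W=\{(c,b):c,c+b\in I\}$. Apply Lemma 2.1 to $F_{c,b}$ and evaluate the equation at $p=0$. This gives a nonzero rational polynomial relation among finitely many of the numbers $g(c+b\gamma^t)$. There are countably many such relations, so one holds on a non-meagre subset of $W$.

Among the nonzero polynomials with this last property, choose $Q$ of least total degree. Let $\ell_0,\dots,\ell_N$ be those forms $(c,b)\mapsto c+b\gamma^t$ whose variables occur in $Q$. They are pairwise non-proportional. By (F1), the relation $Q(g(\ell_0w),\dots,g(\ell_Nw))=0$ holds on a comeagre subset of a ball. By minimality, each $\partial_iQ$, evaluated at the same arguments, vanishes only for a meagre set of $w$.

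*Step 2: continuity.* Let $G\subseteq I$ be comeagre with $g|_G$ continuous. Choose $w^*$ in the ball such that the relation holds, every $\partial_iQ$ is nonzero, and every $\ell_iw^*$ lies in $G$. The implicit function theorem solves $Q=0$ locally for each variable. By continuity of $g|_G$, there are a ball $B$ about $w^*$, a comeagre set $B'\subseteq B\cap\bigcap_j\ell_j^{-1}(G)$, and continuous functions $\Phi_i$ such that
$$g(\ell_iw)=\Phi_i\big((g(\ell_jw))_{j\ne i}\big)\qquad(w\in B').$$
We take $B$ small enough that the right-hand side is defined whenever $w\in B$ and $\ell_jw\in G$ for all $j\ne i$.

Fix any $x\in\ell_i(B)$. Each $\ell_j$ with $j\ne i$ is non-constant on the segment $B\cap\{\ell_i=x\}$. This segment therefore contains a point $w$ with $\ell_jw\in G$ for all $j\ne i$. Let $g_i(x)$ be the right-hand side above at this point. Then $g(\ell_iw')\to g_i(x)$ as $w'\to w$ within $B'$.

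By (F1), for every $\varepsilon>0$ we thus have $|g-g_i(x)|<\varepsilon$ on a comeagre subset of some neighbourhood of $x$. This property determines $g_i(x)$, implies that $g_i$ is continuous, and forces $g_i=g$ on $G\cap\ell_i(B)$. Hence (3) holds on $B'$, and by continuity on $B$.

*Step 3: polynomiality.* By Lemma B.2, $g$ agrees with the analytic function $g_0$ outside a meagre subset of some open interval $I'$. Shrink $I'$ so that $g_0$ extends to a bounded holomorphic function on the disc with diameter $I'$. The series $\tilde F_{c,b}(p)$ formed from $g_0$ is then jointly analytic for $c,c+b\in I'$ and $|p|<1$.

For comeagre many such $(c,b)$, all the points $c+b\gamma^t$ avoid the exceptional set, so $\tilde F_{c,b}=F_{c,b}$ is DA. By Lemma 2.1, a single equation holds for a non-meagre set of $(c,b)$. By analyticity, it holds for all $(c,b)$ with $c,c+b\in I'$. Lemma B.1 shows that $g_0$ is a polynomial on $I'$. ∎

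**Proof of Theorem 4.1.** Let $\xi_0,\xi_1,\dots$ be independent with distribution $\rho$, and define
$$h_n(z)=\mathbb E\,h\Big(\sum_{i<n}\gamma^i\xi_i+\gamma^nz\Big),\qquad g_q(z)=(1-q)\sum_{n\ge1}q^{n-1}h_n(z).$$
The $h_n$ are Borel and locally bounded, uniformly in $n$. Conditioning on the times spent at $x_0$ and $x_1$ gives
$$v(p)=(1-p)\sum_{t\ge0}g_q(c+b\gamma^t)p^t.\tag{5}$$
This is analytic on $(-1,1)$, so an equation valid on a subinterval is valid throughout.

Suppose, for a contradiction, that $v$ is DA for all the parameters permitted in the theorem. Then Lemma B.3 applies to each $g_q$ on $\mathbb R$.

*Step 1: the singular set.* Let $\Sigma$ be the closed set of points with no neighbourhood on which $h$ is essentially polynomial. For $q=0$ and $\rho=\delta_0$ we have $g_q(z)=h(\gamma z)$, so $\Sigma$ is nowhere dense. If $\Sigma$ were empty, the local polynomials would agree on overlaps, and $h$ would be essentially polynomial on $\mathbb R$. We may therefore fix $z_0\in\Sigma$.

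*Step 2: the choice of $\rho$.* Let $m=\lceil1/\gamma\rceil\ge2$, $D=\{0,\dots,m-1\}$ and $K=[0,(m-1)/(1-\gamma)]$. Since $m\gamma\ge1$, the intervals $d+\gamma K$ with $d\in D$ cover $K$. Hence $K$ is exactly the set of sums $\sum_i\gamma^id_i$ with digits in $D$.

Choose a digit sequence $(d_i)$ containing every finite word. Its tails $\tau_n=\sum_{i\ge0}\gamma^id_{n+i}$, $n\ge1$, are dense in $K$. Since $\Sigma$ is nowhere dense and $\mathbb Z[\gamma]$ is countable, there is $\sigma>0$ with
$$z_0+\sigma\delta\notin\Sigma\quad\text{for every nonzero }\delta\in\mathbb Z[\gamma].\tag{6}$$
Put $y=z_0-\sigma\tau_0$, and let $\rho$ be uniform on $(1-\gamma)y+\sigma D$. The points $z_n=y+\sigma\tau_n$, $n\geq1$, are dense in $K'=y+\sigma K$, and
$$h_n(z_n+u)=m^{-n}\sum_{e\in D^n}h\Big(z_0+\sigma\sum_{i<n}\gamma^i(e_i-d_i)+\gamma^nu\Big).$$
The terms in which the inner sum vanishes add up to a positive multiple of $h(z_0+\gamma^nu)$. By (6), all the others are essentially polynomial near $u=0$. Thus $h_n$ is not essentially polynomial on any neighbourhood of $z_n$.

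*Step 3: varying $q$.* By Lemma B.3, each $g_q$ with $0<q<1/2$ is essentially polynomial on an open subinterval of $K'$ with rational endpoints. There are uncountably many $q$, so infinitely many distinct values $q_1,q_2,\dots$ share an interval $J$ and a degree bound $L$. Let $S$ be the union of their exceptional sets, which is meagre.

Choose distinct $y_0,\dots,y_L\in J\setminus S$, with Lagrange basis polynomials $\Lambda_0,\dots,\Lambda_L$. For $z\in J\setminus S$, the function
$$q\longmapsto\sum_{n\ge1}q^{n-1}\Big(h_n(z)-\sum_{i=0}^L\Lambda_i(z)h_n(y_i)\Big)$$
is analytic on $(-1,1)$ and vanishes at every $q_j$. These zeros accumulate in $[0,1/2]$, so all its coefficients vanish. Every $h_n$ is therefore essentially polynomial on $J$. But $J$ contains some $z_n$ with $n\ge1$, contradicting Step 2.

So $v$ is not DA for some choice of parameters. If $s_h$ were exactly solvable with finite rewards, the graph of this $v$ would be describable, contradicting Lemma 3.4(i). The final assertion follows from this and Example 3.3(i). ∎

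**Proof of Corollary 4.2.** Let $H$ be the span of $1$ and the $K$ given functions. A finitely supported signed measure annihilating $H$ is a multiple of a difference of two distributions with equal statistics. By (1), it annihilates $h\circ f_r$ for all $h\in H$. Since $H$ is finite-dimensional, $h\circ f_r\in H$.

Take $h\in H$ and a finitely supported $\rho$. The space $H$ is closed under pointwise limits, so it contains the function $g_q$ in (5). We have $g_q(c+b\gamma^t)=(T^tg_q)(c+b)$, where $Tg=g\circ f_{(1-\gamma)c}$ is a linear map on $H$. By the Cayley–Hamilton theorem, $v$ is rational. Theorem 4.1 shows that $h$ is essentially polynomial.

Let $\epsilon(h)$ be the difference between $h$ and its polynomial. The map $\epsilon$ is linear and commutes with composition by $f_r$. Applying it to a basis of $H$, we find a point $y$ at which every $\epsilon(h)$ vanishes. For any $z$,
$$\epsilon(h)(z)=\epsilon(h\circ f_{z-\gamma y})(y)=0.$$
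Thus $H$ consists of polynomials. If $h\in H$ has maximal degree $L$, the functions $h\circ f_r$ span all polynomials of degree at most $L$. Finally, $L+1=\dim H\le K+1$. ∎

**Proof of Proposition 4.3.** (i) The series in (2) is jointly analytic in $(b,p)\in\mathbb R\times(-1,1)$. If it is DA for uncountably many $b$, then uncountably many of these share an equation, by Lemma 2.1. That equation then holds for all $b$. By Lemma B.1, $h$ is a polynomial near $c$, and hence everywhere.

(ii) The function $g(z)=\mathbb E\,h(\xi_0+\gamma z)$ is entire. By (5) and part (i), it suffices to show that it is not a polynomial. Suppose it is. The map $h\mapsto g$ is a bijection on polynomials, so after subtracting a polynomial from $h$ we may assume $g=0$. Then the two-sided Laplace transform of $h(x)e^{-x^2/2}$ vanishes, so $h=0$ almost everywhere, a contradiction. ∎

### B.3 Proofs of results from Section 4.2

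We use the following construction here and in the next section. Given finitely many processes, divide their rewards by $\gamma$ and add a new initial state leading to their initial states. If its reward is zero, its return distribution is the mixture of theirs, with weights equal to the new transition probabilities. A random reward at the new state adds independent noise. Every boundedly supported distribution can serve as a component, since it is the return from a state followed by an absorbing state with reward zero.

**Proof of Theorem 4.4.** Take the chain given by Theorem 4.1, and let $\eta_p$ be its return distribution at $x_0$. The function $v(p)=s_h(\eta_p)$ is nonzero, with constant sign, on some open interval $J$. Choose $z$ such that $h(z)$ has the opposite sign, and put $\mu_{p,\lambda}=(1-\lambda)\eta_p+\lambda\delta_z$. As $\lambda$ varies, $s_h(\mu_{p,\lambda})$ changes sign at
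$$\lambda(p)=\frac{v(p)}{v(p)-h(z)}\in(0,1).$$
Suppose $s$ is exactly solvable with finite rewards. Then the sets $\{s(\mu_{p,\lambda})>\theta\}$ and $\{s(\mu_{p,\lambda})\le\theta\}$ are describable, and they partition $J\times(0,1)$. Each point $(p,\lambda(p))$ is a limit of points from both sets, so it is interior to neither. One of the sets contains uncountably many such points. By Lemma 3.4(i), $\lambda(\cdot)$ is DA. Then so is $v=h(z)\lambda/(\lambda-1)$, a contradiction. ∎

**Proof of Corollary 4.5.** The categorical statistics are expectations of continuous, bounded, non-constant functions, so Theorem 4.1 applies. For the M-estimators at level $\tau$, apply Theorem 4.4 with $\theta=0$ and:

- $h(z)=\tau-\mathbb 1_{z\le0}$ for the quantile $F_\mu^{-1}(\tau)$;
- $h(z)=|\tau-\mathbb 1_{z\le0}|\,z$ for the expectile, where $\tau\ne1/2$;
- $h(z)=|\tau-\mathbb 1_{z\le0}|\max(-\kappa,\min(z,\kappa))$ for the Huber quantile of width $\kappa>0$.

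The upper-tail conditional value-at-risk is $\min_\theta\{\theta+\tau^{-1}\mathbb E(Z-\theta)_+\}$. For the mixture $\varepsilon\eta+(1-\varepsilon)\delta_0$ with $0<\varepsilon<\min(\tau,1-\tau)$, the minimum is attained at $0$ and equals $\varepsilon\tau^{-1}\mathbb E_\eta[Z_+]$. Theorem 4.1 applies with $h(z)=z_+$. The lower tail is symmetric. ∎

### B.4 Proof of the result from Section 4.3

**Proof of Theorem 4.6.** Let $E$ be the Banach space of continuous functions on $[\alpha,\beta]$ with integral zero. The set $\mathcal D$ is open and convex in a translate of $E$. It suffices to show that every open ball $\Omega\subseteq\mathcal D$ contains a ball on which $s$ is a function of finitely many moments.

*Step 1: $s$ is analytic on a smaller ball.* Consider the open set of pairs $(\mu,e)$ with $\mu\pm e\in\Omega$. For $|t|<1$, the density $\mu+te$ is a mixture of $\mu+e$ and $\mu-e$. So $t\mapsto s(\mu+te)$ is continuous and has describable graph. By Lemma 3.4(ii), it extends holomorphically from some interval $(t_0-\delta,t_0+\delta)$ to the disc with that diameter, with bound $M$, where $t_0,\delta,M$ are rational.

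For fixed $t_0,\delta,M$, this is a closed condition on $(\mu,e)$, by Montel's theorem. By Baire's theorem, one such condition holds on a nonempty open set. Replace $(\mu,e)$ by $(\mu+t_0e,\delta e)$. We obtain balls $\Omega_1\subseteq\Omega$ and $B(e_0,\kappa)\subseteq E$ such that $t\mapsto s(\mu+te)$ extends holomorphically to the unit disc, with bound $M$, for all $\mu\in\Omega_1$ and $e\in B(e_0,\kappa)$.

Every finite-dimensional subspace containing $e_0$ has a basis in $B(e_0,\kappa)$. By (F4), $s$ is analytic on every finite-dimensional slice of $\Omega_1$. Its $n$th Taylor term $H_n$ at $\mu\in\Omega_1$ is thus a homogeneous polynomial on $E$, and Cauchy's estimate gives $|H_n|\le M$ on $B(e_0,\kappa)$. By polarisation, the associated symmetric multilinear form is
$$\frac1{2^nn!}\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\,H_n\Big(e_0+\sum_{i=1}^n\sigma_ie_i\Big).$$
Taking $\|e_i\|<\kappa/n$ bounds its norm by $Mn^n/(n!\kappa^n)\le M(3/\kappa)^n$. The Taylor series therefore converges on a ball about $\mu$, and equals $s$ there by analyticity along segments. So $s$ is analytic on $\Omega_1$.

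*Step 2: the derivative of $s$ has a polynomial density.* Fix $\mu\in\Omega_1$, and represent the derivative as $Ds(\mu)e=\int e\,d\nu$ for a finite signed measure $\nu$ on $[\alpha,\beta]$. Let $(\beta-\alpha)/2<\ell<\beta-\alpha$, and let $\phi$ be a continuous probability density on $\mathbb R$ supported in $[0,\ell]$. For $c,c+b\in I=(\alpha,\beta-\ell)$, the density
$$\eta_p(x)=(1-p)\sum_{t\ge0}p^t\phi(x-c-b\gamma^t)$$
is that of the return from $x_1$ with independent noise $\phi$ added. It is analytic in $p$ as an element of $C[\alpha,\beta]$, with norm at most $\|\phi\|$ for $0<p<1$. Hence $G(\varepsilon,p)=s((1-\varepsilon)\mu+\varepsilon\eta_p)$ is jointly analytic for small $|\varepsilon|$ and $0<p<1$.

For each small $\varepsilon>0$, the function $G(\varepsilon,\cdot)$ is DA by Lemma 3.4(i). By Lemma 2.1 and the identity theorem, a single equation $Q[G(\varepsilon,\cdot)]=0$ holds for all small $\varepsilon$. Write $G=s(\mu)+\varepsilon u(\varepsilon,p)$. Let $Q_0(Y)$ be the lowest nonzero coefficient, in powers of $\varepsilon$, of $Q(s(\mu)+\varepsilon Y_0,\varepsilon Y_1,\dots)$. Dividing by that power and letting $\varepsilon\to0$ gives $Q_0[u(0,\cdot)]=0$. Now
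$$u(0,p)=(1-p)\sum_{t\ge0}p^tg_\phi(c+b\gamma^t)-\int\mu\,d\nu,\qquad g_\phi(z)=\int\phi(x-z)\,\nu(dx).$$
By Lemma B.3, the continuous function $g_\phi$ is a polynomial on some open subinterval of $I$.

The admissible $\phi$ form a convex set that is complete in the supremum norm. For a rational interval $J\subseteq I$ and an integer $d$, the condition that $g_\phi|_J$ be a polynomial of degree at most $d$ is closed and linear in $\phi$. By Baire's theorem, one such condition holds on a nonempty relatively open set. By convexity and linearity, it holds for all admissible $\phi$, and hence for all $\phi\in C_c^\infty(0,\ell)$.

Differentiating $g_\phi$ at $z\in J$ shows that the $(d+1)$th distributional derivative of $\nu$ vanishes on $(z,z+\ell)$. This interval contains $[\beta-\ell,\alpha+\ell]$. Letting $\ell\uparrow\beta-\alpha$, and noting that the resulting polynomials agree on overlaps, we conclude that $\nu$ has a polynomial density on $(\alpha,\beta)$.

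*Step 3: integration.* Let $E_L$ consist of those $e\in E$ with $e(\alpha)=e(\beta)=0$ and $\int x^ke(x)\,dx=0$ for $k\le L$. By Step 2, the closed sets $\{\mu\in\Omega_1:Ds(\mu)|_{E_L}=0\}$, $L\in\mathbb N$, cover $\Omega_1$. One of them contains an open ball $\Omega_2$.

Suppose $\mu,\mu'\in\Omega_2$ have the same first $L$ moments. Take continuous cut-offs $0\le\chi_j\le1$ that vanish at $\alpha$ and $\beta$ and tend to one in between. The moments of $\chi_j(\mu'-\mu)$ of orders $0,\dots,L$ tend to zero. Cancel them using $L+1$ fixed continuous functions that vanish at the endpoints and are dual to $1,x,\dots,x^L$. This gives $e_j\in E_L$ with $\|e_j-\chi_j(\mu'-\mu)\|\to0$.

The function $\mu+\chi_j(\mu'-\mu)$ lies pointwise between $\mu$ and $\mu'$, so $\mu+e_j\in\Omega_2$ for large $j$. The derivative of $s$ along the segment from $\mu$ to $\mu+e_j$ vanishes, so $s(\mu+e_j)=s(\mu)$. Since $\mu+e_j\to\mu'$ in total variation, $s(\mu')=s(\mu)$. This proves the first assertion.

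If $s$ is analytic on $\mathcal D$, the identity $Ds(\mu)|_{E_L}=0$ extends from $\Omega_2$ to the connected set $\mathcal D$. The same argument then applies with $\mathcal D$ in place of $\Omega_2$. ∎
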